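# A SHORT CONVERGENCE PROOF FOR FEDERATED LEARNING WITH FORWARD-BACKWARD ENVELOPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

pFedFBE is a personalized method for federated composite optimization that runs FedAvg on the forward-backward envelopes of the clients' losses. We give a short, self-contained proof of its convergence theorem. Measuring the whole run in one mean-square norm reduces the analysis to two linear inequalities between two numbers. The bound originally printed for pFedFBE is false, because it omits a squared smoothness constant from the drift term and the number of local steps from the sampling term. We prove the theorem with these two factors restored, under the original hypotheses and with smaller numerical constants. Two one-dimensional examples show that each factor is necessary.

## 1 INTRODUCTION

In federated learning, clients train a shared model by taking local gradient steps, which a server periodically averages (McMahan et al., 2017). Its composite version (Yuan et al., 2021) is the problem

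$$\min_{w\in\mathbb R^d}\ \frac1N\sum_{i=1}^N\big(f_i(w)+h(w)\big),$$

where the losses $f_i$ are smooth and the regularizer $h$ is convex. The paper *Personalized Federated Composite Learning with Forward-Backward Envelopes*, called the source paper below, replaces each $f_i+h$ by a smooth envelope and applies FedAvg with biased stochastic gradients. Its Theorem 1 bounds the mean squared gradient along the averaged local iterates.

The setting and the bound are close to those of Fallah et al. (2020). The source paper's proof assigns iterates to idle clients, solves two consensus recursions, and splits each step into five terms.

The simplest FedAvg analyses that we know compare local iterates with the last server iterate instead. Karimireddy et al. (2020) bound the resulting drift by a recursion over local steps. Wang et al. (2020) and Jhunjhunwala et al. (2022) sum the drift over a round, solve for it, and then absorb it into a descent inequality. Theorem 1 of Jhunjhunwala et al. (2022) is the closest result to ours. It already has heterogeneity terms of the correct order, for unbiased gradients and at the server iterates. Wang et al. (2026) weaken the noise and heterogeneity assumptions for unbiased gradients, using virtual trajectories and a longer chain of lemmas.

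We borrow three ideas: the comparison with the server iterate and the self-bounding of the drift, both from the works above, and the separation of bias from centered noise (Ajalloeian and Stich, 2020). Our simplification is to apply the triangle inequality in a single norm over all rounds, clients and local steps.

**Our Contributions.**

- We reduce the convergence proof to the inequalities
$$D\le a(G+D+\gamma_F+\sigma_F),\qquad G\le\varepsilon+D.$$
Here $G$ measures the server gradients, $D$ measures the drift, and the other quantities are explicit constants. The drift bound takes one line and needs no recursion, virtual iterate or noise cancellation. One rearrangement then handles the drift, the bias and the intermediate iterates together.

- We prove all the required estimates on the envelope, with the source paper's constants. Smoothness and bounded heterogeneity are two cases of one inequality. No lemma of the source paper and no earlier convergence theorem is used.

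- We disprove the printed bound in two independent ways. The same examples show that both heterogeneity terms in the corrected bound have the right order.

**Notations.** The symbol $\|\cdot\|$ is the Euclidean norm on vectors and the Frobenius norm on matrices. The operator norm is $\|\cdot\|_{\rm op}$. For $1\le b\le n$, put
$$\kappa(b,n):=\frac{n-b}{b(n-1)}\le\frac1b,$$
with $\kappa(1,1):=0$ and $\kappa(b,\infty):=1/b$.

## 2 FEDERATED LEARNING WITH FORWARD-BACKWARD ENVELOPES

### 2.1 PROBLEM FORMULATION

Fix $\lambda>0$ and a proper closed convex function $h$. Let $M(x)$ and $\operatorname{prox}_{h/\lambda}(x)$ be the minimum value and the minimizer of $\theta\mapsto h(\theta)+\frac\lambda2\|\theta-x\|^2$. We use three classical facts (Moreau, 1965):

- The map $\operatorname{prox}_{h/\lambda}$ is $1$-Lipschitz.
- If $s\in\partial h(w)$, then $\operatorname{prox}_{h/\lambda}(w+s/\lambda)=w$.
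- The function $M$ is differentiable, with $\nabla M(x)=\lambda(x-\operatorname{prox}_{h/\lambda}(x))$.

The objective of pFedFBE is $F:=\frac1N\sum_iF_i$, where

$$F_i(w):=\min_\theta\Big\{f_i(w)+\langle\nabla f_i(w),\theta-w\rangle+h(\theta)+\frac\lambda2\|\theta-w\|^2\Big\}\tag{1}$$

is the forward-backward envelope. Completing the square gives
$$F_i(w)=f_i(w)-\tfrac1{2\lambda}\|\nabla f_i(w)\|^2+M\big(w-\nabla f_i(w)/\lambda\big).$$
For $f_i\in C^2$, the chain rule yields the known formula (Stella et al., 2017)

$$\nabla F_i(w)=\Big(I-\frac{\nabla^2f_i(w)}\lambda\Big)P(w,\nabla f_i(w)),\qquad P(w,v):=\lambda\big(w-\operatorname{prox}_{h/\lambda}(w-v/\lambda)\big).\tag{2}$$

### 2.2 THE ALGORITHM

Each $f_i$ is the mean of sample losses over a dataset $\mathcal D^i$. To estimate (2) at $w$, client $i$ draws two fresh independent minibatches. Each is drawn uniformly without replacement, or i.i.d. for a population loss, in which case we set $|\mathcal D^i|=\infty$. The first gives an estimate $\tilde v$ of $\nabla f_i(w)$, and the second gives an estimate $\tilde H$ of $\nabla^2f_i(w)$. The stochastic gradient is

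$$g_i(w):=(I-\tilde H/\lambda)\,P(w,\tilde v).$$

In round $k=0,\dots,K-1$, the server draws a uniform set $\mathcal S_k$ of $S$ clients, independently of the past. Every $i\in\mathcal S_k$ computes

$$w^i_{k,0}=w_k,\qquad g^i_{k,t}=g_i(w^i_{k,t}),\qquad w^i_{k,t+1}=w^i_{k,t}-\eta g^i_{k,t}\qquad(0\le t<R).$$

Write $\bar w_{k,t}:=\frac1S\sum_{i\in\mathcal S_k}w^i_{k,t}$. (The source theorem indexes this point as $\bar w_{k+1,t}$.) The next server iterate is $w_{k+1}:=\bar w_{k,R}$.

## 3 CONVERGENCE

We work under the hypotheses of the source paper.

**Assumption 1** *The following hold for every client $i$.*

(A1) *The function $h$ is proper, closed and convex, and $f_i+h$ is coercive.*

(A2) *The function $f_i$ is $C^2$ with $L$-Lipschitz gradient. A fixed compact ball $\mathcal C$ contains all iterates $w^i_{k,t}$, $0\le t\le R$. At each $w\in\mathcal C$, we have $\|\nabla f_i(w)\|\le B$, and $h$ has a subgradient of norm at most $B$.*

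(A3) *The Hessian $\nabla^2f_i$ is $\rho$-Lipschitz.*

(A4) *At every point, the single-sample gradient and Hessian have variances at most $\sigma_G^2$ and $\sigma_H^2$.*

(A5) *With $f:=\frac1N\sum_jf_j$, we have $\|\nabla f_i-\nabla f\|\le\gamma_G$ and $\|\nabla^2f_i-\nabla^2f\|\le\gamma_H$ everywhere.*

Throughout, $\lambda>L$. The expression minimized in (1) is then at least $f_i(\theta)+h(\theta)$, so (A1) gives $F^*:=\inf F>-\infty$.

Let $b_1$ and $b_2$ be the smallest gradient and Hessian batch sizes. Let $r\le1/b_1$ be the largest value of $\kappa(b,|\mathcal D^i|)$ over all clients $i$ and their gradient batch sizes $b$. The remaining constants of the source paper are

$$L_F:=\frac{2\rho B+(\lambda+L)(2\lambda+L)}\lambda,\qquad\gamma_F^2:=24\gamma_G^2+\frac{12B^2\gamma_H^2}{\lambda^2},$$

$$\sigma_F^2:=\frac{12\sigma_G^2}{b_1}+\frac{12B^2\sigma_H^2}{b_2\lambda^2}+\frac{\sigma_G^2\sigma_H^2}{b_1b_2\lambda^2}.$$

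We have fixed two misprints here. The source omits $1/N$ in (A5), and its Lemma 2 writes $\gamma_F$ for the quantity that its proofs use as $\gamma_F^2$.

The first lemma is the classical variance formula for sampling without replacement. We apply it to both data and clients.

**Lemma 1** *Let $n$ vectors have mean zero and mean squared norm $V$. The average of $b$ of them, drawn uniformly without replacement, has mean zero and second moment $\kappa(b,n)V$.*

The second lemma contains the estimates that we need on the envelope.

**Lemma 2** *Under Assumption 1, for all $i$ and all $w,w'\in\mathcal C$:*

(i) $\|\nabla F_i(w)-\nabla F_i(w')\|\le L_F\|w-w'\|$;

(ii) $\frac1N\sum_j\|\nabla F_j(w)-\nabla F(w)\|^2\le\gamma_F^2$;

(iii) $\|\mathbb Eg_i(w)-\nabla F_i(w)\|\le\beta:=2\sqrt r\,\sigma_G$ *and* $\mathbb E\|g_i(w)-\nabla F_i(w)\|^2\le\sigma_F^2$.

Now put $a:=\eta RL_F$, $\kappa:=\kappa(S,N)$, $\Delta:=F(w_0)-F^*$ and

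$$\Gamma_K:=\frac1{RK}\sum_{k=0}^{K-1}\sum_{t=0}^{R-1}\mathbb E\|\nabla F(\bar w_{k,t})\|^2 .$$

For $a\le1/10$, the bound printed in Theorem 1 of the source paper is

$$\Gamma_K\le\frac{4\Delta}{\eta RK}+1600\,\eta^2R^2(\gamma_F^2+4\sigma_F^2)+8L_F\eta\,(\kappa\gamma_F^2+\sigma_F^2)+16r\sigma_G^2.\tag{P}$$

Section 4 shows that (P) is false in general. Its corrected form is (4) below.

**Theorem 1** *Let Assumption 1 hold, let $\lambda>L$, and let $0<a<1/2$. Then*

$$\sqrt{\Gamma_K}\le\frac{\varepsilon+2a(\gamma_F+\sigma_F)}{1-2a},\qquad\varepsilon:=\Big[\frac{2\Delta}{\eta RK}+2a\Big(\kappa\gamma_F^2+\frac{\sigma_F^2}{SR}\Big)+4r\sigma_G^2\Big]^{1/2}.\tag{3}$$

*In particular, if $\eta\le\frac1{10RL_F}$, then*

$$\Gamma_K\le\frac{4\Delta}{\eta RK}+40L_F^2\eta^2R^2(\gamma_F^2+4\sigma_F^2)+4L_F\eta\Big(R\kappa\gamma_F^2+\frac{\sigma_F^2}S\Big)+8r\sigma_G^2.\tag{4}$$

**Remark.** Let (P′) denote (P) with $1600$ replaced by $1600L_F^2$. Comparing coefficients with (4) gives the following for $a\le1/10$.

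- The bound (P′) always holds once $\kappa$ is replaced by $R\kappa$.
- The bound (P′) itself holds if $4a\kappa\le8a\kappa/R+1560a^2$, that is, if $\kappa(1-2/R)\le390a$. This covers each of the cases $S=N$, $R\le2$, and $\eta\ge1/(390SRL_F)$.
- In those cases, (P) holds verbatim if also $L_F\le1$.

For $\eta=1/\sqrt{RK}$ and $K\ge100RL_F^2$, the right side of (4) is
$$8r\sigma_G^2+\mathcal O\big(1/\sqrt{RK}+R/K+\kappa\sqrt{R/K}\big).$$
This gives the source paper's rate $\mathcal O(1/\sqrt{RK})$, up to the bias floor, when $\kappa R=\mathcal O(1)$ and $K\ge R^3$.

## 4 COUNTEREXAMPLES

Both examples satisfy Assumption 1 with $d=1$, $h=0$ and $\sigma_G=\sigma_H=0$. As $K\to\infty$, the right side of (P) then tends to

$$\big(1600a^2/L_F^2+8a\kappa/R\big)\gamma_F^2.\tag{5}$$

### 4.1 CLIENT SAMPLING

Equations (34)–(36) of the source paper average over $\mathcal S_k$ while treating the averaged local iterate as fixed. For $t\ge1$, that iterate depends on $\mathcal S_k$. The same sampling error acts in all $R$ local steps, which costs a factor $R$.

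**Proposition 1** *For every even $N$, $1\le S\le N$, $R\ge1$ and $0<a\le1/10$, there is an instance with $L_F=\gamma_F=1$ and $\liminf_{K\to\infty}\Gamma_K\ge a\kappa/3000$.*

Take $N=2$, $S=1$, $a=10^{-7}$ and $R=10^5$. Then (5) equals $2.4\cdot10^{-4}a<a/3000$, so both (P) and (P′) fail for large $K$. Letting $a\to0$ and $R\to\infty$ shows that no choice of absolute constants repairs them.

### 4.2 CLIENT DRIFT

The factor $L_F^2$ is lost between the two inequalities in equation (42) of the source paper. It is needed even with full participation.

**Proposition 2** *There are constants $c_0,\gamma>0$ with the following property. For every $R\ge2$, $0<a\le1/10$ and $\ell>0$, there is an instance with $S=N=2$, $L_F=\ell$ and $\gamma_F=\gamma$ such that $\Gamma_K\ge c_0a^2\gamma_F^2$ for all $K$.*

Here $\kappa=0$, so (5) tends to zero as $\ell\to\infty$, while the lower bound stays fixed. Hence (P) fails again.

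## 5 CONCLUSION

The convergence of pFedFBE follows from the nonexpansiveness of the proximal map and two inequalities in one mean-square norm. The resulting theorem keeps the original hypotheses and stationarity measure, and it allows a step size range five times as wide. It restores two factors missing from the printed bound, and both are necessary.

## REFERENCES

*Personalized Federated Composite Learning with Forward-Backward Envelopes.* Manuscript (the source paper).

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

A. Fallah, A. Mokhtari, and A. Ozdaglar. Personalized federated learning: A meta-learning approach. arXiv:2002.07948, 2020.

D. Jhunjhunwala, P. Sharma, A. Nagarkatti, and G. Joshi. FedVARP: Tackling the variance due to partial client participation in federated learning. *UAI*, 2022. arXiv:2207.14130.

S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020. arXiv:1910.06378.

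H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

L. Stella, A. Themelis, and P. Patrinos. Forward-backward quasi-Newton methods for nonsmooth optimization problems. *Computational Optimization and Applications*, 67:443–487, 2017.

J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. *NeurIPS*, 2020. arXiv:2007.07481.

Z. Wang, K. Huang, K. H. Johansson, and S. Pu. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239, 2026.

H. Yuan, M. Zaheer, and S. Reddi. Federated composite optimization. *ICML*, 2021. arXiv:2011.08474.

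## A APPENDIX

### A.1 PROOF OF LEMMA 1

Each draw has mean zero and second moment $V$. Since the vectors sum to zero, two distinct draws have expected inner product $-V/(n-1)$. The average therefore has second moment $\frac Vb\big(1-\frac{b-1}{n-1}\big)=\kappa(b,n)V$. The case $n=1$ is trivial. ∎

### A.2 PROOF OF LEMMA 2

For $w\in\mathcal C$, choose $s\in\partial h(w)$ with $\|s\|\le B$. The proximal map is $1$-Lipschitz and $P(w,-s)=0$, so

$$\|P(w,v)-P(w',v')\|\le2\lambda\|w-w'\|+\|v-v'\|,\qquad\|P(w,v)\|\le\|v+s\|.\tag{6}$$

Thus $\|P(w,\nabla f_i(w))\|\le2B$. Also $\|I-\nabla^2f_j(w')/\lambda\|_{\rm op}\le1+L/\lambda\le2$. Changing the two factors in (2) one at a time gives

$$\begin{aligned}\|\nabla F_i(w)-\nabla F_j(w')\|\le{}&\Big(1+\frac L\lambda\Big)\big(2\lambda\|w-w'\|+\|\nabla f_i(w)-\nabla f_j(w')\|\big)\\&+\frac{2B}\lambda\|\nabla^2f_i(w)-\nabla^2f_j(w')\|.\end{aligned}\tag{7}$$

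(i) Take $j=i$ in (7) and use (A2) and (A3).

(ii) Take $w'=w$. By (A5), the right side of (7) is at most $4(\gamma_G+B\gamma_H/\lambda)$. A variance is half the mean squared distance between two independent copies. So the left side of (ii) is at most $8(\gamma_G+B\gamma_H/\lambda)^2$. This is at most $\gamma_F^2$, because $(x+y)^2\le3x^2+\frac32y^2$.

(iii) Write $v=\nabla f_i(w)$ and $H=\nabla^2f_i(w)$. The estimates $\tilde v$ and $\tilde H$ are independent and unbiased. By (A4) and Lemma 1 (or independence, for i.i.d. batches), their variances are at most $r\sigma_G^2$ and $\sigma_H^2/b_2$. We have

$$g_i(w)-\nabla F_i(w)=\Big(I-\frac H\lambda\Big)\big(P(w,\tilde v)-P(w,v)\big)+\frac{H-\tilde H}\lambda P(w,\tilde v).$$

The first term depends only on $\tilde v$, and by (6) its second moment is at most $4r\sigma_G^2=\beta^2$. The second term has mean zero given $\tilde v$. Hence the bias is at most $\beta$, and the two terms are orthogonal. Using (6) again, together with $r\le1/b_1$,

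$$\mathbb E\|g_i(w)-\nabla F_i(w)\|^2\le\beta^2+\frac{\sigma_H^2}{b_2\lambda^2}\mathbb E\|\tilde v+s\|^2\le\frac{4\sigma_G^2}{b_1}+\frac{\sigma_H^2}{b_2\lambda^2}\Big(4B^2+\frac{\sigma_G^2}{b_1}\Big)\le\sigma_F^2.\qquad∎$$

### A.3 PROOF OF THEOREM 1

For a random array $X=(X^i_{k,t})$, define its average over round $k$ and its norm over the run by

$$[X]_k:=\frac1{SR}\sum_{i\in\mathcal S_k}\sum_{t=0}^{R-1}X^i_{k,t},\qquad\|X\|_*^2:=\mathbb E\,\frac1{KSR}\sum_{k=0}^{K-1}\sum_{i\in\mathcal S_k}\sum_{t=0}^{R-1}\|X^i_{k,t}\|^2.$$

This is a mean-square norm, so it satisfies the triangle inequality. By Jensen's inequality, averaging an array over $i$ or $t$ does not increase its norm. Put

$$u_k:=\nabla F(w_k),\qquad G:=\|u_k\|_*,\qquad D:=L_F\|w^i_{k,t}-w_k\|_*.$$

All iterates and their averages lie in the compact convex set $\mathcal C$, so $G$ and $D$ are finite. Lemma 2(i) gives

$$\sqrt{\Gamma_K}=\|\nabla F(\bar w_{k,t})\|_*\le G+D.\tag{8}$$

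Reveal the randomness of round $k$ in order: first $\mathcal S_k$, then the batches of the $SR$ local steps, one step at a time. Let $m^i_{k,t}$ be the mean of $g^i_{k,t}$ given everything revealed before its batches. Split $g=u+\zeta+\nu+e$, where

$$\zeta^i_k:=\nabla F_i(w_k)-u_k,\qquad\nu^i_{k,t}:=g^i_{k,t}-m^i_{k,t},\qquad e^i_{k,t}:=m^i_{k,t}-\nabla F_i(w_k).$$

Lemma 2 gives

$$\|\zeta\|_*\le\gamma_F,\qquad\|e\|_*\le\beta+D,\qquad\|\nu+e\|_*\le\sigma_F+D.\tag{9}$$

The first bound uses that $\mathcal S_k$ is uniform and independent of $w_k$. For the other two, add and subtract $\nabla F_i(w^i_{k,t})$.

**Drift.** By Cauchy–Schwarz, $\|w^i_{k,t}-w_k\|^2\le\eta^2R\sum_{j<R}\|g^i_{k,j}\|^2$. Averaging and using (9),

$$D\le a\|g\|_*\le a(G+D+\gamma_F+\sigma_F).\tag{10}$$

**Descent.** The server update is $w_{k+1}=w_k-\eta R(y_k+z_k)$, where $y_k:=u_k+[e]_k$ and $z_k:=[\zeta]_k+[\nu]_k$. In the order of revelation, $[\zeta]_k$ and the $SR$ terms $\nu^i_{k,t}/(SR)$ are martingale differences. They are therefore orthogonal to each other and to $u_k$. Lemmas 1 and 2 give

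$$\mathbb E\langle u_k,z_k\rangle=0,\qquad\mathbb E\|z_k\|^2\le\kappa\gamma_F^2+\frac{\sigma_F^2}{SR}.$$

Since $\nabla F$ is $L_F$-Lipschitz on $\mathcal C$ and $2a\le1$,

$$\begin{aligned}\frac2{\eta R}\big(F(w_{k+1})-F(w_k)\big)&\le-2\langle u_k,y_k+z_k\rangle+a\|y_k+z_k\|^2\\&\le-2\langle u_k,y_k+z_k\rangle+\|y_k\|^2+2a\|z_k\|^2\\&=\|[e]_k\|^2-\|u_k\|^2-2\langle u_k,z_k\rangle+2a\|z_k\|^2.\end{aligned}$$

Take expectations and average over $k$. The left side telescopes, and $F(w_K)\ge F^*$. Using (9) and $\beta\le\varepsilon$, we obtain

$$G^2\le\frac{2\Delta}{\eta RK}+2a\Big(\kappa\gamma_F^2+\frac{\sigma_F^2}{SR}\Big)+(\beta+D)^2=\varepsilon^2+2\beta D+D^2\le(\varepsilon+D)^2.\tag{11}$$

**Combining the two.** By (11) and then (10),

$$G+D\le\varepsilon+2D\le\varepsilon+2a(G+D)+2a(\gamma_F+\sigma_F).$$

Solving for $G+D$ and using (8) proves (3). If $a\le1/10$, two applications of $(x+y)^2\le\frac54(x^2+4y^2)$ give

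$$\Gamma_K\le\frac{25}{16}\cdot\frac54\Big(\varepsilon^2+20a^2(\gamma_F^2+4\sigma_F^2)\Big)\le2\varepsilon^2+40a^2(\gamma_F^2+4\sigma_F^2),$$

which is (4). ∎

### A.4 PROOF OF PROPOSITION 1

Let $L=2/15$ and $\lambda=2L$, and choose $c>0$ with $24L^2c^2=1$. Take $f_i(w)=\frac L2(w-c_i)^2$, with $c_i=c$ for half of the clients and $c_i=-c$ for the rest. Then $\rho=\gamma_H=0$ and $\gamma_G=Lc$, so $L_F=\gamma_F=1$.

Since $h=0$, we have $P(w,v)=v$. Formula (2) gives $F_i'(w)=\mu(w-c_i)$ and $F'(w)=\mu w$, where $\mu=L/2=1/15$ and $\mu^2c^2=1/96$.

Start at $w_0=0$ and put $q:=1-\eta\mu=1-a/(15R)$. Each local step is a convex combination of the current point and $c_i$. Hence (A2) holds with $\mathcal C=[-c,c]$ and $B=2Lc$. Moreover,

$$\bar w_{k,t}=q^tw_k+(1-q^t)\bar c_k,\qquad\bar c_k:=\frac1S\sum_{i\in\mathcal S_k}c_i.$$

The variable $\bar c_k$ is independent of $w_k$. By Lemma 1, it has mean zero and variance $\kappa c^2$. Therefore

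$$\mathbb E\bar w_{k,t}^2\ge q^{2R}\,\mathbb Ew_k^2,\qquad\mathbb Ew_{k+1}^2=q^{2R}\,\mathbb Ew_k^2+(1-q^R)^2\kappa c^2.$$

It follows that $\mathbb Ew_k^2\to\frac{1-q^R}{1+q^R}\kappa c^2$. We also have $1-q^R\ge R(1-q)q^R=aq^R/15$ and $q^{3R}\ge1-a/5\ge0.98$. Thus

$$\liminf_{K\to\infty}\Gamma_K\ge\mu^2c^2\kappa\,\frac{a\,q^{3R}}{30}\ge\frac{0.98\,a\kappa}{2880}\ge\frac{a\kappa}{3000}.\qquad∎$$

### A.5 PROOF OF PROPOSITION 2

Let $f_1(w)=w^2/2$. Fix a $C^\infty$ function $f_2$ that equals $-w$ on $\mathcal C=[-4,4]$ and equals $w^2/2$ outside $[-5,5]$. Both functions are coercive, and their difference has compact support. So the bounds in Assumption 1 hold with fixed finite constants, where $L\ge1$. We check below that the iterates stay in $\mathcal C$.

Take $\lambda=2L$. Then $L_F\ge1$, so $\eta R\le1/10$. On $\mathcal C$ we have $F_1'(w)=\mu w$ and $F_2'(w)=-1$, where $\mu:=1-1/\lambda\in[\frac12,1)$. Put

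$$q:=1-\eta\mu,\qquad\theta:=\frac1R\sum_{t<R}q^t,\qquad w_0:=\frac1{\mu\theta}.$$

Since $q^R\ge0.9$, we have $0.9\le\theta\le1$ and $0<w_0<3$. The two local trajectories from $w_0$ are $q^tw_0$ and $w_0+\eta t$, and both stay in $\mathcal C$. Because $(1-q^R)w_0=\eta R$, their average at $t=R$ is $w_0$. So every round repeats the first.

Using $\eta\mu t\ge1-q^t$, we get

$$4F'(\bar w_{k,t})=\frac{1+q^t}\theta+\eta\mu t-2\ge(1+q^t)\Big(\frac1\theta-1\Big)\ge1-\theta.$$

Also $1-q^t\ge0.9\,\eta\mu t$ for $t\le R$. As $R\ge2$, this gives $1-\theta\ge0.45\,\eta\mu(R-1)\ge\eta R/10$. Therefore

$$\Gamma_K\ge(\eta R/40)^2=c_0a^2\gamma_F^2,$$

where $c_0:=(40L_F\gamma_F)^{-2}$ and $\gamma:=\gamma_F$ are computed for this fixed pair $f_1,f_2$.

Finally, for $\tau>0$, replace $f_i(w)$ by $f_i(\tau w)/\tau$, and replace $(\lambda,\eta,w_0,\mathcal C)$ by $(\tau\lambda,\eta/\tau,w_0/\tau,\mathcal C/\tau)$. The constants $(L,\rho,\gamma_H)$ become $(\tau L,\tau^2\rho,\tau\gamma_H)$, while $B$ and $\gamma_G$ are unchanged. The envelope derivatives become $F_i'(\tau w)$, and all iterates are divided by $\tau$. Hence $\Gamma_K$, $a$ and $\gamma_F$ are unchanged, while $L_F$ is multiplied by $\tau$. Choose $\tau$ so that the new value of $L_F$ is $\ell$. ∎
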